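# The Similarity Control Problem with Temporal Requirements: When Maximally Permissive Supervisors Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper adds a temporal requirement, given by a modal μ-calculus formula over state labels, to the similarity control problem with required events, and determines which requirements preserve maximal permissiveness. Plants and specifications are finite and may be nondeterministic. Under full event observation, a requirement admits a maximally permissive supervisor in every solvable instance if and only if it is equivalent to a formula in which every least fixpoint lies in the scope of a diamond. A finite such supervisor is then computable in exponential time. For deterministic supervisors and specifications, again under full observation, a second syntactic class is shown to be exact. Under partial observation we give an exact, though not syntactic, criterion, which covers nonblocking control with required events. Membership in each of the three classes is EXPTIME-complete.

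## 1 Introduction

A supervisor restricts a discrete event system, the plant, so that it behaves as specified. Since the work of Ramadge and Wonham [1], one also asks that it restrict the plant as little as possible. For safety and nonblockingness this can be achieved: if there is a solution, then some solution permits everything that any other permits.

For nondeterministic plants and specifications, language inclusion is replaced by bisimilarity [2] or similarity. Maximally permissive supervisors for similarity control were constructed in [3, 5], and for its nonblocking version under partial observation in [4]. Wang, Zhu, van Glabbeek, Zhang and Li [6] introduced required events, which must be enabled wherever the specification enables them. They proved that maximally permissive supervisors still exist, and left nonblockingness for future work.

Each of these results treats one more kind of requirement. Over finite specifications, all of them are expressible in the modal μ-calculus, which captures the bisimulation-invariant monadic second-order properties [17]. Solvability of μ-calculus control problems is decidable [7, 8], and Pinchinat and Riedweg [9] compute maximally permissive deterministic controllers for a given plant when they exist. Van Hulst, Reniers and Fokkink [10] give a modal logic with invariance and reachability that suffices for maximal permissiveness, in a setting where plant transitions are pruned directly. Ehlers et al. [11] treat maximally permissive nonblocking control as a reactive synthesis problem. For games with linear-time objectives, maximal permissiveness is essentially confined to safety [12]. To our knowledge, no exact description of the branching-time requirements that admit maximally permissive supervisors has been given.

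A small example shows what such a description must distinguish. A sender waits in state $x_0$. The controllable event *retry* leads back to $x_0$, and the uncontrollable event *ack* leads to a final state labelled *done*.

- The nonblocking requirement $AG\,EF\,\mathit{done}$ needs no control.
- The requirement $AF\,\mathit{done}$ forces the retries to stop. Any bound on their number can be improved, so no solution is best.
- The requirement $EX(\neg\mathit{done}\wedge AF\,\mathit{done})$ has no best deterministic solution, for the same reason. It has a best nondeterministic one, which at each *retry* either keeps its state or moves to a state that disables *retry*.

The contributions of this paper are the following. Throughout, plants and specifications are finite, and requirements are μ-calculus formulas over state labels.

(1) Under full observation, a requirement admits maximally permissive supervisors for all nondeterministic plants and specifications exactly when it is equivalent to a formula whose least fixpoints all lie under a diamond (Theorem 2). Every other requirement becomes, on some plant with two events, the demand that the retries stop.

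(2) For deterministic supervisors and specifications under full observation, supremal solutions always exist exactly for the requirements built, up to equivalence, from box-free formulas by conjunction, box, greatest fixpoints, and disjunction with a box-free formula (Theorem 4). This is a converse to the existence theorem of Ramadge and Wonham.

(3) Under partial observation we give an exact criterion in terms of two-event plants (Theorem 3). It settles the nonblocking problem left in [6] (Corollary 1).

(4) For an arbitrary requirement and a given instance, a maximally permissive supervisor exists only if a finite one does, and this is decidable in exponential time. Membership in each class of (1)–(3) is EXPTIME-complete (Theorems 1 and 5).

We use quotienting [7, 8, 13] and disjunctive automata [16, 18]. The supervisor of Section 3 extends the sets of state pairs used in [3, 6]. The relation $\rhd$ below comes from filtration in modal logic, and the argument for Proposition 1 follows Rooduijn and Venema [14]. Lemma 8 is a form of the Łoś–Tarski construction of D'Agostino and Hollenberg [15].

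Section 2 fixes notation. Section 3 states the problem and treats single instances. Section 4 proves the main theorem. Section 5 turns to nonblocking and deterministic control, and Section 6 concludes. The decision procedures are in the appendix.

## 2 Preliminaries

An automaton $G=(X,\Sigma,\to,X_0)$ has a state set $X$, a finite event set $\Sigma$, transitions $x\xrightarrow{\sigma}x'$, and a nonempty set $X_0$ of initial states. Its set of finite event sequences is $L(G)$. It is *deterministic* if it has one initial state and at most one $\sigma$-successor for each state and event $\sigma$. It is *labelled* if each state carries a set of atomic propositions.

**Convention.** An *instance* consists of a finite labelled plant $G=(X,\Sigma,\to,X_0)$, a finite specification $R=(Z,\Sigma,\to,Z_0)$, and sets $\Sigma_{uc},\Sigma_r,\Sigma_{uo}\subseteq\Sigma$ of uncontrollable, required and unobservable events. It is *fully observed* if $\Sigma_{uo}=\emptyset$. A *supervisor* is a possibly infinite automaton $S=(Y,\Sigma,\to,Y_0)$ whose unobservable transitions are self-loops. The specification is *trivial* if $R$ has one state, with a loop for every event, and $\Sigma_r=\emptyset$.

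**Definition 1** [2, 6]. The supervised system $S\|G$ has states $Y\times X$ and initial states $Y_0\times X_0$. It has $(y,x)\xrightarrow{\sigma}(y',x')$ iff $y\xrightarrow{\sigma}y'$ and $x\xrightarrow{\sigma}x'$. The state $(y,x)$ carries the label of $x$. The supervisor is *admissible* if every reachable $(y,x)$ satisfies

(adm) if $\sigma\in\Sigma_{uc}$ is enabled at $x$, then it is enabled at $y$.

**Definition 2** [6]. For a relation $\Phi$ between two automata, consider the following conditions on all $(v,z)\in\Phi$.

(forward) If $v\xrightarrow{\sigma}v'$, then $z\xrightarrow{\sigma}z'$ for some $z'$ with $(v',z')\in\Phi$.

(backward) If $\sigma\in\Sigma_r$ and $z\xrightarrow{\sigma}z'$, then $v\xrightarrow{\sigma}v'$ for some $v'$ with $(v',z')\in\Phi$.

A state $z$ *simulates* $v$ if $(v,z)$ lies in a relation satisfying (forward). We write $M\sqsubseteq N$ if such a relation relates every initial state of $M$ to an initial state of $N$. We write $M\sqsubseteq_{cc}N$ if it can be chosen to satisfy (backward) too.

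A *requirement* is a closed formula of the grammar
$$\varphi::=\top\mid\bot\mid a\mid\neg a\mid V\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\mu V.\varphi\mid\nu V.\varphi ,$$
where $a$ is an atomic proposition. The modalities range over all successors, whatever the event. To refer to events, one records the last event in the label of the plant state. Negation is defined by duality, and CTL operators have their usual translations, such as $AG\,\psi=\nu V.\psi\wedge\Box V$ and $EF\,\psi=\mu V.\psi\vee\Diamond V$. An automaton satisfies $\varphi$ if all its initial states do. Auxiliary formulas may also use event-indexed modalities $\langle\sigma\rangle$ and $[\sigma]$.

We use two standard facts.

**(F1)** Truth is invariant under label-preserving bisimulation and is described by the evaluation game on positions $(v,\psi)$. Verifier resolves $\vee$ and $\Diamond$, Refuter resolves $\wedge$ and $\Box$, and fixpoints are unfolded. The winner of an infinite play depends only on its *trace*, the sequence of its formulas, and not on any finite prefix. Verifier wins it if no $\mu$-formula is unfolded infinitely often. She has a winning strategy from $(v,\psi)$ iff $v\models\psi$, and we then call the position *true*.

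**(F2)** [16, 18, 19] Satisfiability is EXPTIME-complete. Consider a formula given as a graph with priorities (a parity formula) of size $n$. In time $2^{\mathrm{poly}(n)}$ one can decide its satisfiability, compute a finite model if there is a model, and compute an equivalent *disjunctive automaton* with $\mathrm{poly}(n)$ priorities.

Each state $q$ of such an automaton has a priority and a set of rules $(U,(Q_\sigma)_\sigma)$, where $U$ is a label and each $Q_\sigma$ is a set of automaton states. At $(v,q)$, Verifier picks a rule with the label of $v$. For each $\sigma$ she also picks a relation between the $\sigma$-successors of $v$ and $Q_\sigma$ that is total on both sides. Refuter picks a related pair. Verifier wins an infinite play if the greatest priority seen infinitely often is even. When events are ignored, a rule has a single set of states.

Systems of greatest fixpoint equations are written with $=_\nu$. They are turned into formulas by successive substitution.

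Fix a requirement $\varphi$, and let labels range over the propositions occurring in it. Let $Cl$ be the Fischer–Ladner closure of $\varphi$, $\neg\varphi$ and the literals. It is closed under negation and has linear size.

**Definition 3.** The *type* of a state $v$ is $tp(v)=\{\psi\in Cl: v\models\psi\}$. The finite set of types of states of labelled automata is denoted by $T$. For $t,t'\in T$, we write $t\rhd t'$ if $\Box\chi\in t$ implies $\chi\in t'$.

Clearly $v\to v'$ implies $tp(v)\rhd tp(v')$. The next lemma lets us add and replace successors without changing types.

**Lemma 1.** Let $\Psi$ relate states of labelled automata $M$ and $N$. Suppose that for each $(v,w)\in\Psi$:

(a) $v$ and $w$ have the same label;

(b) if $\Diamond\chi\in Cl$, $v\to v'$ and $v'\models\chi$, then some successor $w'$ of $w$ has $(v',w')\in\Psi$ or $w'\models\chi$;

(c) if $w\to w'$, then $(v',w')\in\Psi$ for some successor $v'$ of $v$, or $tp(v)\rhd tp(w')$.

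Then $tp(v)=tp(w)$ for all $(v,w)\in\Psi$. In particular, a state $w$ has type $t\in T$ if it satisfies the literals and diamond formulas of $t$, and $t\rhd tp(w')$ for all its successors $w'$.

*Proof.* Let $\psi\in tp(v)$. From $(w,\psi)$, Verifier maintains a $\Psi$-related play from $(v,\psi)$ in which she follows a winning strategy. By (b) and (c), at each modal step either the two plays can be continued together, or the play in $N$ reaches a true position. In the latter case she switches to a winning strategy in $N$. If she never switches, the plays have the same trace and the same labels, so she wins. Thus $tp(v)\subseteq tp(w)$, and closure under negation gives equality. For the last claim take $\Psi=\{(v,w)\}$ with $v$ of type $t$. □

## 3 The Similarity Control Problem with Temporal Requirements

**Problem Formulation.** Given an instance and a requirement $\varphi$, a *solution* is an admissible supervisor $S$ with
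$$S\|G\sqsubseteq_{cc}R\quad\text{and}\quad S\|G\models\varphi .$$
It is *maximally permissive* if $S'\|G\sqsubseteq S\|G$ for every solution $S'$.

For $\varphi=\top$ and full observation, this is the problem of [6]. We first summarize a supervisor state by finitely many data.

**Definition 4.** For a supervisor $S$, let $\Phi_S\subseteq(Y\times X)\times Z$ be the greatest relation satisfying (forward), (backward) and (adm). The *profile* of $y\in Y$ is $pr(y)=(U,W,f)$, where

- $U$ is the set of unobservable events enabled at $y$;
- $W=\{(x,z):((y,x),z)\in\Phi_S\}$;
- $f(x)=tp(y,x)$ for $x\in X$.

A profile $p=(U_p,W_p,f_p)$ is *good* if, for every $x_0\in X_0$, we have $\varphi\in f_p(x_0)$ and $(x_0,z_0)\in W_p$ for some $z_0\in Z_0$.

Let $P$ be the set of profiles of states of supervisors. For observable $\sigma$, write $p\overset{\sigma}{\Rightarrow}p'$ if some supervisor has a transition $y\xrightarrow{\sigma}y'$ with $pr(y)=p$ and $pr(y')=p'$.

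A supervisor is a solution iff all its initial states have good profiles. In one direction, restrict the relation witnessing $\sqsubseteq_{cc}$ to reachable states. In the other, (forward) puts every reachable state in the domain of $\Phi_S$. The definition also gives
$$p\overset{\sigma}{\Rightarrow}p'\ \text{ and }\ x\xrightarrow{\sigma}x'\quad\text{imply}\quad f_p(x)\rhd f_{p'}(x').\tag{1}$$

**Lemma 2.** In exponential time one can compute $P$, the relations $\overset{\sigma}{\Rightarrow}$, and for each $p\in P$ a finite supervisor $B_p$ with a state $b_p$ of profile $p$.

*Proof.* View a supervisor as an automaton over the observable events, with a proposition $en_\sigma$ for each unobservable loop. For unobservable $\sigma$, read $\langle\sigma\rangle\alpha$ as $en_\sigma\wedge\alpha$, and $[\sigma]\alpha$ as $\neg en_\sigma\vee\alpha$.

The property $(y,x)\models\psi$ of $y$ is expressed by a parity formula with nodes $A_{x,\psi}$. Literals are evaluated at $x$, Boolean nodes and priorities are inherited from $\psi$, and
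$$A_{x,\Diamond\chi}=\bigvee_{x\xrightarrow{\sigma}x'}\langle\sigma\rangle A_{x',\chi},\qquad A_{x,\Box\chi}=\bigwedge_{x\xrightarrow{\sigma}x'}[\sigma]A_{x',\chi}.$$
The property $((y,x),z)\in\Phi_S$ is expressed by
$$A_{x,z}=_\nu\bigwedge_{\sigma\in\Sigma_{uc},\,x\xrightarrow{\sigma}}\langle\sigma\rangle\top\ \wedge\bigwedge_{x\xrightarrow{\sigma}x'}[\sigma]\bigvee_{z\xrightarrow{\sigma}z'}A_{x',z'}\ \wedge\bigwedge_{\sigma\in\Sigma_r,\,z\xrightarrow{\sigma}z'}\langle\sigma\rangle\bigvee_{x\xrightarrow{\sigma}x'}A_{x',z'} .$$
Hence "the profile is $p$" is a formula $\pi_p$ of polynomial size, and so is "the profile is good". Apply (F2) to the exponentially many formulas $\pi_p$ and $\pi_p\wedge\langle\sigma\rangle\pi_{p'}$. □

In particular, solvability is decided by looking for a good profile in $P$. Assume for the rest of this section that there is one. The following supervisor moves among profiles, and at every observable event it may also commit to one of the $B_p$.

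**Definition 5.** The supervisor $S^\uparrow$ consists of the states $p\in P$ and disjoint copies of the $B_p$. Its initial states are the good profiles. A state $p$ has a loop for each event of $U_p$. Whenever $p\overset{\sigma}{\Rightarrow}p'$, it has the transitions
$$p\xrightarrow{\sigma}p'\qquad\text{and}\qquad p\xrightarrow{\sigma}b_{p'} .$$

For an ordinal $k$, the supervisor $S_k$ has states $p^i$ ($i\le k$) in place of $p$, with the same loops. Whenever $p\overset{\sigma}{\Rightarrow}p'$, it has $p^i\xrightarrow{\sigma}b_{p'}$, and $p^i\xrightarrow{\sigma}p'^{\,j}$ for all $j<i$. Its initial states are the $p^k$ with $p$ good.

**Lemma 3.**

(1) $S^\uparrow$ is admissible and $S^\uparrow\|G\sqsubseteq_{cc}R$.

(2) $S\|G\sqsubseteq S^\uparrow\|G$ for every solution $S$.

(3) $tp(p^i,x)=f_p(x)$ for all $p,i,x$, and every $S_k$ is a solution.

*Proof.* (1) Take the union of the relations $\Phi_{B_p}$ with $\{((p,x),z):(x,z)\in W_p\}$. We check (forward), (backward) and (adm) at a pair $((p,x),z)$. For unobservable events they are inherited from $b_p$, which has the same loops and the same set $W_p$.

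Let $\sigma$ be observable. A $\sigma$-step of $(p,x)$ leads to $(p',x')$ or $(b_{p'},x')$, where $p\overset{\sigma}{\Rightarrow}p'$ is witnessed by some $y\xrightarrow{\sigma}y'$. Condition (forward) at $((y,x),z)$ gives $z\xrightarrow{\sigma}z'$ with $(x',z')\in W_{p'}$, as needed. Conditions (backward) and (adm) hold at $((b_p,x),z)$. They carry over because each transition $b_p\xrightarrow{\sigma}y'$ yields a transition $p\xrightarrow{\sigma}b_{pr(y')}$. Since the initial profiles are good, (1) follows.

(2) The map $y\mapsto pr(y)$ preserves initial states and transitions. Hence so does $(y,x)\mapsto(pr(y),x)$.

(3) By induction on $i$, apply Lemma 1 to $\Psi=\{((b_p,x),(p^i,x)):x\in X\}$. Unobservable steps are matched within $\Psi$. An observable successor $(y',x')$ of $(b_p,x)$ has the same type as the successor $(b_{pr(y')},x')$ of $(p^i,x)$, which gives (b). By the induction hypothesis, an observable successor of $(p^i,x)$ has a type $f_{p'}(x')$ as in equation (1), which gives (c).

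So $tp(p^i,x)=f_p(x)$, and $S_k\|G\models\varphi$. The proof of part (1) applies unchanged to $S_k$. □

Thus $S^\uparrow$ bounds all solutions, but it may violate $\varphi$. It still decides whether a best solution exists.

**Theorem 1.** For any requirement and any solvable instance, the following are equivalent.

(1) A maximally permissive solution exists.

(2) Some solution $S$ satisfies $S^\uparrow\|G\sqsubseteq S\|G$.

(3) A finite maximally permissive solution exists.

*Proof.* (1)⇒(2). Let $S$ be maximally permissive. Say that a state $e$ of $S\|G$ *dominates* $(p,x)$ if it simulates $(p^i,x)$ for every ordinal $i$. Note that $(p^i,x)$ simulates $(p^j,x)$ for $j\le i$. So if a set of states contains, for every $i$, a state simulating $(p^i,x)$, then it contains a state dominating $(p,x)$. Otherwise each member would fail at some ordinal, and all would fail at the supremum.

By Lemma 3(3), this applies to the set of initial states of $S\|G$, for each initial $(p,x_0)$. Now let $e$ dominate $(p,x)$, and let $(p,x)\xrightarrow{\sigma}(p',x')$. For every $i$, the state $(p^{i+1},x)$ has a $\sigma$-successor that simulates $(p'^{\,i},x')$, and hence so does $e$. Thus some $\sigma$-successor of $e$ dominates $(p',x')$. A step from $(p,x)$ to $(b_{p'},x')$ is also a step of $(p^0,x)$, so it is matched by a state that simulates $(b_{p'},x')$. Therefore dominating implies simulating, and (2) holds.

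(2)⇒(3). For a state $g$ of $S^\uparrow\|G$, the property "$(y,x)$ simulates $g$" is expressed by
$$A_{g,x}=_\nu\bigwedge_{g\xrightarrow{\sigma}g'}\ \bigvee_{x\xrightarrow{\sigma}x'}\langle\sigma\rangle A_{g',x'} .$$
For each initial $g$, the conjunction of "the profile is good" with $\bigvee_{x\in X_0}A_{g,x}$ is satisfiable by (2). It therefore has a finite model. The disjoint union of these models is a finite solution satisfying (2). It is maximally permissive by Lemma 3(2).

(3)⇒(1) is immediate. □

## 4 Requirements that Admit Maximally Permissive Supervisors

This section shows that maximal permissiveness has only one kind of obstruction, and derives the syntactic description from it.

**Definition 6.** Let $H$ be a finite labelled plant over $\{c,u\}$ with one initial state $h_0$. Let $H^u$ be $H$ without its $c$-transitions, and let $tp^u(h)$ be the type of $h$ in $H^u$. The plant is *critical* for $\varphi$ if

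(6-a) $\varphi\in tp^u(h_0)$ and $\varphi\notin tp(h_0)$;

(6-b) $h\xrightarrow{c}h'$ implies $tp^u(h)\rhd tp^u(h')$ and $tp(h)\rhd tp^u(h')$.

It is *ordered* if $L(H)\subseteq c^*u^*$.

Call a supervisor state *terminating* if no infinite $c$-path starts there. On a critical plant, the requirement says exactly that the supervisor terminates.

**Lemma 4.** Let $H$ be critical, with the trivial specification and $\Sigma_{uc}=\{u\}$. Suppose that $\Sigma_{uo}=\{u\}$, or that $\Sigma_{uo}=\emptyset$ and $H$ is ordered. Then an admissible supervisor is a solution iff its initial states are terminating. The instance is solvable, and for each finite solution $S$ there is a finite solution $S'$ with $L(S\|H)\subsetneq L(S'\|H)$. No solution is maximally permissive.

*Proof.* Let $S$ be admissible. We may assume that the only $u$-transition at each state of $S$ is a self-loop, and that every state has one. If $u$ is unobservable, adding the missing loops does not change the reachable part of $S\|H$. If $H$ is ordered, every state $(y,h)$ reached after a $u$ is bisimilar to $h$, by admissibility. So replacing all $u$-transitions by loops gives a bisimilar supervised system.

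**Claim 1.** If $y$ is terminating, then $tp(y,h)=tp^u(h)$ for all $h$.

Use well-founded induction on $y$, and apply Lemma 1 to $H^u$ and $S\|H$ with $\Psi=\{(h,(y,h)):h\text{ a state of }H\}$. The $u$-steps are matched within $\Psi$. A $c$-successor $(y',h')$ has type $tp^u(h')$ by induction, so (c) follows from the first half of (6-b).

**Claim 2.** If $y$ is not terminating, then $tp(y,h)=tp(h)$ for all $h$.

Apply Lemma 1 to $H$ and $S\|H$, relating $h$ to every $(y,h)$ with $y$ not terminating. Such a $y$ has a $c$-successor that is not terminating, so (b) holds. A successor $(y',h')$ not matched within the relation is a $c$-successor with $y'$ terminating. By Claim 1 it has type $tp^u(h')$, so (c) follows from the second half of (6-b).

By (6-a), the claims give the first assertion. In particular, the supervisor $C_n$ that permits $n$ occurrences of $c$ is a solution. The number of $c$'s in words of $L(H)$ is unbounded, since otherwise some $C_n\|H$ would be bisimilar to $H$, which violates $\varphi$. A solution with $n$ states permits fewer than $n$ occurrences of $c$, so $C_n$ permits strictly more words. Hence no finite solution is maximally permissive, and by Theorem 1 no solution is. □

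Conversely, every failure of $S^\uparrow$ produces a critical plant.

**Lemma 5.** If an instance is solvable and $S^\uparrow\|G\not\models\varphi$, then $\varphi$ has a critical plant. If the instance is fully observed, this plant can be taken ordered.

*Proof.* Let $H$ be $S^\uparrow\|G$, started at an initial state that violates $\varphi$. Rename to $c$ the observable transitions $(p,x)\xrightarrow{\sigma}(p',x')$ with $p,p'\in P$, and rename all other transitions to $u$.

Up to names, $H^u$ is $S_0\|G$. So $tp^u(p,x)=f_p(x)$ by Lemma 3(3). This gives (6-a) and, by equation (1), the first half of (6-b). If $(p,x)\xrightarrow{c}(p',x')$, then $(p,x)$ also has the successor $(b_{p'},x')$, whose type in $H$ is $f_{p'}(x')$. This gives the second half.

Under full observation, every $u$-transition ends in the part formed by the $B_p$. That part is never left and has no $c$-transitions. □

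Let $\mathcal F$ be the class of formulas in which every occurrence of $\mu$ lies in the scope of a $\Diamond$. Nothing is assumed about what occurs below a diamond.

**Lemma 6.** A requirement $\varphi\in\mathcal F$ has no ordered critical plant.

*Proof.* Let $H$ be ordered and satisfy (6-b), with $\varphi\in tp^u(h_0)$. We show that Verifier wins from $(h_0,\varphi)$ in $H$.

Until a diamond formula is reached, she keeps the play at positions $(h,\psi)$ with $\psi\in tp^u(h)$. Refuter cannot leave these positions, by (6-b). At $(h,\Diamond\chi)$ she takes a $u$-transition to some $h'$ with $\chi\in tp^u(h')$. No $c$-transition is reachable from $h'$, so $(h',\chi)$ is true in $H$.

A play that never reaches a diamond formula stays within $\mathcal F$, and so unfolds no $\mu$-formula. Verifier wins it too. Hence (6-a) fails. □

**Lemma 7.** If $\varphi$ has no ordered critical plant, then it is equivalent to a formula of $\mathcal F$.

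*Proof.* For $t\in T$, let $lit(t)$ be the conjunction of the literals in $t$, and let $box(t)=\bigwedge\{\chi:\Box\chi\in t\}$. Define
$$V_t=_\nu lit(t)\wedge\bigwedge_{\Diamond\chi\in t}\Diamond\big(\chi\wedge box(t)\big)\wedge\Box\bigvee_{t\rhd t'}V_{t'},\qquad\varphi^\circ=\bigvee_{t\ni\varphi}V_t .$$
Then $\varphi^\circ\in\mathcal F$. Interpreting $V_t$ as the set of states of type $t$ gives a post-fixpoint, so $\varphi$ implies $\varphi^\circ$.

Suppose the converse fails. By (F2), $\varphi^\circ\wedge\neg\varphi$ holds at a state $v_0$ of a finite automaton $M$. Choose $t_0\ni\varphi$ with $v_0\models V_{t_0}$.

Let $H$ consist of a copy of $M$, with all transitions named $u$, and the pairs $(v,t)$ with $v\models V_t$. A pair $(v,t)$ has the label of $v$, and the initial state is $(v_0,t_0)$. For each transition $v\to v'$ of $M$, put
$$(v,t)\xrightarrow{c}(v',t')\ \text{ if }t\rhd t',\qquad (v,t)\xrightarrow{u}v'\ \text{ if }t\rhd tp(v').$$
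This plant is ordered.

By the last conjunct of $V_t$, the projection of $H$ to $M$ is a bisimulation when events are ignored. So $tp(v,t)=tp(v)$. By the other conjuncts and the last part of Lemma 1, $tp^u(v,t)=t$. This gives (6-a) and the first half of (6-b).

For the second half, note that every box formula of $tp(v)$ belongs to $t$. Otherwise its negation would be a diamond formula of $t$, and all of these hold at $v$. Hence $t\rhd t'$ implies $tp(v)\rhd t'$. So $H$ is critical, a contradiction. □

We can now state the main result.

**Theorem 2.** For a requirement $\varphi$, the following are equivalent.

(1) Every solvable, fully observed instance has a maximally permissive solution.

(2) In every such instance, the finite supervisor $S^\uparrow$ is a maximally permissive solution.

(3) $\varphi$ has no ordered critical plant.

(4) $\varphi$ is equivalent to a formula in which every $\mu$ lies in the scope of a $\Diamond$.

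*Proof.* Lemma 4 gives (1)⇒(3). Lemmas 3 and 5 give (3)⇒(2), and (2)⇒(1) is immediate. Lemma 7 gives (3)⇒(4). Finally, (1) depends only on the meaning of $\varphi$. So (4)⇒(1) follows by applying Lemma 6 and (3)⇒(1) to the equivalent formula. □

In particular, the requirements satisfying (1) are closed under conjunction, disjunction and $AG$, and they include $\Diamond\psi$ for every $\psi$. Lemmas 3–5 also give the answer under partial observation.

**Theorem 3.** Every solvable instance, with arbitrary $\Sigma_{uo}$, has a maximally permissive solution iff $\varphi$ has no critical plant. In that case $S^\uparrow$ is always such a solution.

The next example shows that Theorem 2 depends on admitting nondeterministic plants.

**Example 1.** Put $\alpha=\Diamond\nu V.(a\wedge\Diamond V)$ and $\beta=\Diamond\nu V.(\neg a\wedge\Diamond V)$. Let $\delta$ say that exactly one of them holds, and let $\varphi=(\neg\alpha\wedge\neg\beta)\vee EF\,\delta$.

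Take a plant with two states, one of them labelled $a$, and all four transitions on one controllable event $c$. There, both $\alpha$ and $\beta$ say that the supervisor state is not terminating. As in Lemma 4, no solution is maximally permissive.

Now take any solvable, fully observed instance with a deterministic plant. Suppose that an initial state $(p,x_0)$ of $S^\uparrow\|G$ violates $\varphi$. It then satisfies $\alpha\wedge\beta$, and no state reachable from it satisfies $\delta$. The state $(p^0,x_0)$ satisfies $\varphi$, and its successors are successors of $(p,x_0)$. So it violates $\alpha$ or $\beta$, say $\alpha$. A witness of $\alpha$ at $(p,x_0)$ is therefore a $\sigma$-successor $(p',x')$ with $p'\in P$. This state satisfies $\alpha$, whereas $(b_{p'},x')$ violates $\alpha$, and hence also $\beta$.

Add a supervisor state $y$ with the transitions of $p'$ on events leading from $x'$ to an $a$-state, and those of $b_{p'}$ on all other events. Then $(y,x')\models\delta$. Replace the initial state $p$ by a fresh copy with an extra $\sigma$-transition to $y$. Conditions (forward), (backward) and (adm) are preserved, since they are checked event by event. Doing this for each such $p$ gives condition (2) of Theorem 1. So on deterministic plants, $\varphi$ always admits a maximally permissive solution.

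## 5 Relations to Other Control Problems

We first consider nonblocking control, through a sufficient condition for Theorem 3.

**Proposition 1.** Suppose that every infinite trace from $\varphi$ with infinitely many box formulas is winning for Verifier. Then $\varphi$ has no critical plant.

*Proof.* Let $H$ satisfy (6-b), with $\varphi\in tp^u(h_0)$. In $H$, Verifier follows a winning strategy for $H^u$. When Refuter takes a $c$-transition, the new position is true in $H^u$ by (6-b), and she restarts with a winning strategy from there. With finitely many restarts she wins by the last strategy. With infinitely many she wins by hypothesis. So (6-a) fails. □

The hypothesis holds for CTL formulas in negation normal form without $AF$ and $AU$. Their only least fixpoints have the form $\mu V.\beta\vee(\alpha\wedge\Diamond V)$ with $\alpha,\beta$ closed. Nonblockingness with respect to marked plant states is the formula $AG\,EF\,\mathit{marked}$. Theorem 3 and Lemma 2 therefore give the following.

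**Corollary 1.** For finite plants and specifications, under full or partial observation, every solvable nonblocking similarity control problem with required events has a finite maximally permissive solution, computable in exponential time. The same holds for every CTL requirement in negation normal form without $AF$ and $AU$.

We now turn to the setting of [1], where supervisors are deterministic and observation is full. Up to bisimilarity of the supervised system, such a supervisor is a nonempty prefix-closed language $K\subseteq L(G)$, regarded as a tree. Moreover, $K\|G\sqsubseteq K'\|G$ iff $K\subseteq K'$. A greatest solution of this kind is called *supremal*.

**Definition 7.** The class $\mathcal N$ is given by
$$\alpha::=\eta\mid V\mid\alpha\wedge\alpha\mid\eta\vee\alpha\mid\Box\alpha\mid\nu V.\alpha ,$$
where $\eta$ ranges over closed formulas without $\Box$.

Such formulas say that, whatever happens, certain behavior remains possible. Invariance and nonblockingness are examples.

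Below, a *homomorphism* preserves labels and transitions and ignores events. Box-free formulas are preserved by homomorphisms.

**Lemma 8.** There are box-free formulas $\eta_t$ ($t\in T$) and a number $d$ with the following properties. Every state of type $t$ satisfies $\eta_t$. If $v\models\eta_t$, then some tree of out-degree at most $d$, with a root of type $t$, has a homomorphism that sends the root to $v$.

*Proof.* Take a disjunctive automaton for $\bigwedge t$. Replace each rule $(U,Q')$ by "the label is $U$ and $\bigwedge_{q\in Q'}\Diamond q$". The result translates into a box-free formula $\eta_t$ implied by $\bigwedge t$.

If $v\models\eta_t$, unfold a winning strategy into a tree with one child for each member of the chosen set $Q'$. This tree maps homomorphically to the automaton of $v$, and the original disjunctive automaton accepts it. Let $d$ bound the numbers of states of these disjunctive automata. □

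**Theorem 4.** For a requirement $\varphi$, the following are equivalent.

(1) Every fully observed instance with deterministic $R$ that has a deterministic solution has a supremal one, and it is realized by a finite supervisor.

(2) Every fully observed instance with a deterministic plant, the trivial specification and $\Sigma_{uc}=\emptyset$ that has a deterministic solution has a supremal one.

(3) $\varphi$ is equivalent to a formula of $\mathcal N$.

*Proof.* (1)⇒(2) is immediate.

(3)⇒(1). Assume $\varphi\in\mathcal N$, and let $K$ be the union of all deterministic solutions. Admissibility is preserved by unions. Since $R$ is deterministic, $K'\|G\sqsubseteq_{cc}R$ amounts to two conditions:

- $K'\subseteq L(R)$;
- if $s\in K'$, $\sigma\in\Sigma_r$ and $s\sigma\in L(R)$, then $s\sigma\in K'$ and every plant state reached by $s$ enables $\sigma$.

Both are preserved by unions.

To prove $K\|G\models\varphi$, let Verifier choose $\eta$ at $\eta\vee\alpha$ exactly when $\eta$ is true. A play that never reaches a box-free formula unfolds only $\nu$-formulas, and she wins it. Suppose that the first box-free formula reached is false, at the state $(s,x)$. Choose a solution $K'\ni s$. The play so far lies in $K'\|G$, and box-free formulas false in $K\|G$ are false there too. By induction along the play, all its positions are true in $K'\|G$. This is a contradiction at the last position.

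So $K$ is a solution. By the proof of Lemma 2, being a solution is a monadic second-order property of subsets of the tree $\Sigma^*$. Thus $K$ is definable in that logic without parameters, and is therefore regular [20].

(2)⇒(3). A path $v_0\cdots v_n$ is *covered from* $\Theta\subseteq T$ if there are types $t_0\rhd\cdots\rhd t_n$ with $t_0\in\Theta$ and $v_i\models\eta_{t_i}$ for all $i$. Let $next(\Theta)=\{t':t\rhd t'\text{ for some }t\in\Theta\}$, and define
$$V_\Theta=_\nu\Big(\bigvee_{t\in\Theta}\eta_t\Big)\wedge\bigwedge_{\Theta'\subseteq\Theta}\Big(\Big(\bigvee_{t\in\Theta\setminus\Theta'}\eta_t\Big)\vee\Box V_{next(\Theta')}\Big).$$

Put $\Theta_v=\{t\in\Theta:v\models\eta_t\}$. At $v$, the right side says that $\Theta_v\ne\emptyset$, and that all successors satisfy $V_{next(\Theta')}$ whenever $\Theta_v\subseteq\Theta'\subseteq\Theta$. A path of positive length from $v$ is covered from $\Theta$ iff its tail is covered from $next(\Theta_v)$. Hence $v\models V_\Theta$ iff all finite paths from $v$ are covered from $\Theta$. One direction is induction on the length. The other is coinduction, using that covering is monotone in $\Theta$.

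Let $\Theta_0=\{t:\varphi\in t\}$ and $\varphi^\cup=V_{\Theta_0}$. Then $\varphi^\cup\in\mathcal N$. Also $\varphi$ implies $\varphi^\cup$, because the actual types cover each path.

Suppose that $\varphi^\cup\wedge\neg\varphi$ holds at a state $v_0$ of a finite automaton $M$. Define a deterministic plant $G_M$ on the states of $M$, with initial state $v_0$, by
$$v\xrightarrow{(v',j)}v'\qquad\text{for }v\to v'\text{ in }M\text{ and }0\le j\le d .$$
Ignoring events, it is bisimilar to $M$. So $L(G_M)$ is not a solution.

Let $s\in L(G_M)$ follow the path $v_0\cdots v_n$, covered from $\Theta_0$ by $t_0,\dots,t_n$. For each $i$, take a tree for $v_i\models\eta_{t_i}$ from Lemma 8, with root $w_i$. Join these trees by edges $w_i\to w_{i+1}$. By the last part of Lemma 1 and descending induction, each $w_i$ keeps the type $t_i$.

The resulting tree satisfies $\varphi$, maps homomorphically to $M$, and has out-degree at most $d+1$. Its edges can therefore be named by events of $G_M$, distinct among siblings, so that $w_0\cdots w_n$ reads $s$. This gives a solution containing $s$.

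A supremal solution would thus be all of $L(G_M)$, which is not a solution. This contradicts (2), so $\varphi\equiv\varphi^\cup$. □

The classes of Theorems 4, 3 and 2 increase strictly in this order. Formulas of $\mathcal N$ satisfy the hypothesis of Proposition 1. So does $\Box a\vee\Box\neg a$, which has no supremal solution when the initial state has one controllable successor of each label. The formula $\Diamond\mu V.\Box V$ lies in $\mathcal F$. But on the plant $h_0\xrightarrow{u}h_1\xrightarrow{c}h_1$, with $u$ unobservable and uncontrollable, it says that the supervisor terminates.

## 6 Conclusion

For finite plants and specifications and state-based μ-calculus requirements, we have described exactly when maximal permissiveness can be guaranteed. Under full observation, the answer is the class $\mathcal F$ for nondeterministic supervisors, and the class $\mathcal N$ for deterministic supervisors and specifications. Under partial observation, it is the absence of a critical plant.

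We do not have a syntactic description of the last class. Nor do we have one for nondeterministic supervisors of deterministic plants, where Example 1 shows that the class is larger than $\mathcal F$.

## References

[1] P. J. Ramadge and W. M. Wonham. Supervisory control of a class of discrete event processes. *SIAM J. Control Optim.* 25, 1987.

[2] C. Zhou, R. Kumar and S. Jiang. Control of nondeterministic discrete-event systems for bisimulation equivalence. *IEEE Trans. Autom. Control* 51, 2006.

[3] S. Takai. Synthesis of maximally permissive supervisors for nondeterministic discrete event systems with nondeterministic specifications. *IEEE Trans. Autom. Control* 66, 2021.

[4] J. Li and S. Takai. Maximally permissive supervisors for nonblocking similarity control of nondeterministic discrete-event systems. *IEEE Trans. Autom. Control* 68, 2023.

[5] Y. Wang, Z. Zhu, R. van Glabbeek, S. Takai, J. Zhang and L. Tan. More on maximally permissive similarity control of discrete event systems. arXiv:2407.08068.

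[6] Y. Wang, Z. Zhu, R. van Glabbeek, J. Zhang and Y. Li. The similarity control problem with required events. arXiv:2602.09360.

[7] A. Arnold, A. Vincent and I. Walukiewicz. Games for synthesis of controllers with partial observation. *Theor. Comput. Sci.* 303, 2003.

[8] A. Arnold and I. Walukiewicz. Nondeterministic controllers of nondeterministic processes. In *Logic and Automata*, 2008.

[9] S. Pinchinat and S. Riedweg. You can always compute maximally permissive controllers under partial observation when they exist. *American Control Conference*, 2005.

[10] A. C. van Hulst, M. A. Reniers and W. J. Fokkink. Maximally permissive controlled system synthesis for modal logic. arXiv:1408.3317.

[11] R. Ehlers, S. Lafortune, S. Tripakis and M. Y. Vardi. Supervisory control and reactive synthesis: a comparative introduction. *Discrete Event Dyn. Syst.* 27, 2017.

[12] J. Bernet, D. Janin and I. Walukiewicz. Permissive strategies: from parity games to safety games. *RAIRO Theor. Inform. Appl.* 36, 2002.

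[13] H. R. Andersen. Partial model checking. *LICS*, 1995.

[14] J. Rooduijn and Y. Venema. Filtration and canonical completeness for continuous modal μ-calculi. arXiv:2109.08321.

[15] G. D'Agostino and M. Hollenberg. Logical questions concerning the μ-calculus: interpolation, Lyndon and Łoś–Tarski. *J. Symb. Log.* 65, 2000.

[16] D. Janin and I. Walukiewicz. Automata for the modal μ-calculus and related results. *MFCS*, 1995.

[17] D. Janin and I. Walukiewicz. On the expressive completeness of the propositional mu-calculus with respect to monadic second order logic. *CONCUR*, 1996.

[18] C. Kupke, J. Marti and Y. Venema. On the size of disjunctive formulas in the μ-calculus. arXiv:2109.08310.

[19] E. A. Emerson and C. S. Jutla. The complexity of tree automata and logics of programs. *SIAM J. Comput.* 29, 1999.

[20] M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. Amer. Math. Soc.* 141, 1969.

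## Appendix: Algorithms

**Theorem 5.**

(1) Given an instance and any requirement, one can decide in exponential time whether a maximally permissive solution exists, and construct a finite one if so.

(2) For each of Theorems 2, 3 and 4, deciding whether a given requirement satisfies its conditions is EXPTIME-complete.

*Proof of (1).* Check solvability and compute $S^\uparrow$ by Lemma 2. Take a disjunctive automaton for "the profile is good", with positive priorities. In a rule $(U,(Q_\sigma)_\sigma)$, the label $U$ is now a set of unobservable loops. Delete the automaton states that accept nothing, together with the rules that mention them. For each remaining $q$, fix a finite supervisor with a state $d_q$ accepted from $q$.

Consider the following parity game, in which $g$ ranges over the states of $S^\uparrow\|G$.

- At $(g,x,q)$, Verifier picks a rule $\rho=(U,(Q_\sigma)_\sigma)$ of $q$, and the play moves to $(g,x,\rho)$.
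- At $(g,x,\rho)$, Refuter picks $g\xrightarrow{\sigma}g'$, and Verifier picks $x\xrightarrow{\sigma}x'$.
- If $\sigma$ is unobservable, she loses unless $\sigma\in U$, and the play moves to $(g',x',\rho)$.
- Otherwise she picks $q'\in Q_\sigma$, and the play moves to $(g',x',q')$.

A position $(g,x,q)$ has the priority of $q$, and all other positions have priority $0$.

If $y$ is accepted from $q$ and $(y,x)$ simulates $g$, then Verifier wins from $(g,x,q)$. She follows the simulation and her strategy in the acceptance game.

Conversely, fix a positional winning strategy. Build a supervisor from the winning positions $(g,x,q)$ and the supervisors of the $d_q$. If the strategy picks $\rho$ at $(g,x,q)$, give this state:

- the loops $U$;
- a $\sigma$-transition to $d_{q'}$ for each $q'\in Q_\sigma$;
- a $\sigma$-transition to each $(g',x',q')$ that the strategy allows to be reached from $(g,x,\rho)$ by unobservable events followed by $\sigma$.

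The state $(g,x,q)$ is accepted from $q$, because infinite paths through positions correspond to plays of the strategy. Relate $g'$ to $((g,x,q),x')$ whenever the strategy allows $(g',x',\rho)$ to be reached from $(g,x,\rho)$ by zero or more unobservable events. This relation satisfies (forward).

By Theorem 1, a maximally permissive solution therefore exists iff, for every initial $g$, Verifier wins from $(g,x,q_0)$ for some $x\in X_0$, where $q_0$ is the initial automaton state. Taking these positions as initial states gives such a solution. The game has exponential size and polynomially many priorities, so it is solved in exponential time.

*Proof of (2).* For a set $E$ of events, let $\psi^E$ be $\psi$ with its modalities restricted to $E$.

**Theorems 2 and 3.** Up to unreachable states, the critical plants are the finite models of
$$\varphi^{\{u\}}\wedge\neg\varphi\wedge AG\bigwedge_{\Box\chi\in Cl}\Big(\big((\Box\chi)^{\{u\}}\vee\Box\chi\big)\to[c]\chi^{\{u\}}\Big).$$
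For ordered ones, add $AG\,[u]\,AG\,[c]\bot$. These parity formulas have polynomial size, so (F2) applies.

**Theorem 4.** Its proof shows that its conditions hold iff $\varphi^\cup\wedge\neg\varphi$ is unsatisfiable. We reduce this to two satisfiability tests of polynomial size. Over the events $e_1,e_2,e_{12}$, let
$$\gamma_1=\varphi^{\{e_1,e_{12}\}}\wedge\varphi^{\{e_2,e_{12}\}}\wedge\neg\varphi\wedge\text{“no path contains both }e_1\text{ and }e_2\text{”}.$$
Over the events $c,u,w$, let $\widehat\psi$ hold at $v$ iff $\psi$ holds in the tree of paths from $v$ that read a word of $\{\varepsilon\}\cup wu^*$. It is expressed by two copies of the graph of $\psi$, used before and after the first modal step. Let
$$\gamma_2=\widehat\varphi\wedge\neg\varphi\wedge AG\bigwedge_{\Box\chi\in Cl}\big(\widehat{\Box\chi}\to\Box\widehat\chi\big).$$
We claim that $\varphi^\cup\wedge\neg\varphi$ is satisfiable iff $\gamma_1$ or $\gamma_2$ is.

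In a model of $\gamma_1$, each finite path lies in one of the two restrictions, and the types in that restriction cover it. In a model of $\gamma_2$, the types $\{\psi\in Cl:v\models\widehat\psi\}$ cover every path. In both cases $\varphi^\cup\wedge\neg\varphi$ holds.

Conversely, suppose that $\varphi^\cup\wedge\neg\varphi$ is satisfiable and $\gamma_1$ is not. Take the plant $G_M$ from the proof of Theorem 4. Its deterministic solutions are closed under binary union. Otherwise, a failing union $K_1\cup K_2$ would satisfy $\gamma_1$ after naming each edge according to which $K_i$ contain its target. So for every $n$, some solution $K_n$ contains all words of $L(G_M)$ of length at most $n$.

Along a diagonal subsequence, the type of each word $s$ in $K_n$ is eventually a constant $\tau(s)$. Then $\varphi\in\tau(\varepsilon)$ and $\tau(s)\rhd\tau(s\sigma)$. Choose $n(s)$ such that $s$ has type $\tau(s)$ in $K_{n(s)}$. Take as states the pairs $(s,n)$ with $s\in K_n$, labelled like the plant state reached by $s$. Whenever the target is such a pair, put
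$$(s,n)\xrightarrow{c}(s\sigma,n(s\sigma)),\qquad(s,n)\xrightarrow{u}(s\sigma,n),\qquad(s,n)\xrightarrow{w}(s\sigma,n(s)).$$
Ignoring events, this automaton is bisimilar to $G_M$. Moreover, $(s,n)\models\widehat\psi$ iff $\psi\in\tau(s)$. So $\gamma_2$ holds at $(\varepsilon,n(\varepsilon))$, which proves the claim.

**Hardness.** Given a formula $\theta$ and a fresh proposition $r$, let
$$\varphi_\theta=\Diamond(r\wedge\theta)\wedge\mu V.(r\vee\Box V).$$
If $\theta$ is unsatisfiable, then $\varphi_\theta\equiv\bot$, which belongs to all three classes.

Otherwise, take a finite model of $\theta$, add $r$ to all its labels, and name its transitions $u$. Add an initial state without $r$, with a $c$-loop and a $u$-transition to the state satisfying $\theta$. Take $\Sigma_{uc}=\{u\}$, full observation and the trivial specification. The solutions are then the admissible supervisors whose initial states are terminating. As in Lemma 4, none is maximally permissive. So $\varphi_\theta$ lies outside the largest of the three classes.

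This reduces unsatisfiability, which is EXPTIME-hard by (F2), to each of the three problems. □
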